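# A Linear-Time Algorithm for Completing Incoherent Tensors of Small Rank and Any Condition Number

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that an incoherent tensor of small rank can be completed in time linear in the number of observed entries, whatever its condition number. Consider an $n\times\cdots\times n$ tensor of fixed order $N\ge3$, with Tucker-rank at most $r$ in each mode and coherence $\mu$, where $\mu r\le n^{1/(6N+17)}$. Given $\mu r$ and a bound $\beta$ on its norm, our randomized algorithm recovers it to accuracy $\epsilon\beta$ from $O((\mu rn)^{N/2}\sqrt{\log n}\,\log(2\mu r/\epsilon))$ uniformly random entries. The expected number of arithmetic operations has the same order. Up to the logarithms, the NP-hard tensor nuclear norm model needs as many entries in the worst case. For arbitrary data within a known distance $\zeta$ of such a tensor, a final step gives error $(1+\eta)\zeta$ at the price of a factor polynomial in $\mu r/\eta$ and $\log n$.**

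***Index Terms*—Condition number, incoherence, linear-time algorithm, tensor completion, tensor nuclear norm.**

## I. Introduction

Tensor completion asks for a low-rank tensor $\mathcal B$ given its entries on a small set $\Omega$. A natural convex model is

$$\min_{\mathcal X}\|\mathcal X\|_*\quad\text{s.t. }\mathcal X_\Omega=\mathcal B_\Omega, \tag{1}$$

where $\|\cdot\|_*$ is the tensor nuclear norm. It recovers incoherent third-order tensors of fixed rank from about $n^{3/2}$ entries [2], but the norm is NP-hard to compute [3]. Yang, Feng, and Suykens [1] therefore proposed a cheap updating method. It takes leading singular vectors of an unfolding of the residual, contracts the residual with them, and continues with the remaining modes. Their method works well on images, but it has no recovery guarantee. This leaves a basic question: can updates this cheap recover a tensor from as few entries as (1)?

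Later work gives partial answers. Matrix completion applied to a balanced unfolding [4] needs no assumption on conditioning and can be made fast [5], but it takes about $n^{\lceil N/2\rceil}$ entries. Sum-of-squares methods reach $n^{3/2}$ for $N=3$ by solving large semidefinite programs. They give approximate recovery [6], exact recovery of orthogonal tensors [7], and additive error bounds for arbitrary bounded data [8]. The spectral method of [9] has an error that decays only polynomially in the sample size. Iterative methods [10]–[14] reach high accuracy from about $n^{3/2}$ entries, some in nearly linear time. However, they assume a bounded condition number or need a sample size polynomial in it.

This letter answers the question for incoherent tensors of small rank. Write $R$ for the product of rank and coherence. When $R$ is at most a small power of $n$, our algorithm needs $(Rn)^{N/2}$ entries up to logarithmic factors, and its running time is linear in that number (Corollary 1). It assumes nothing about singular values, orthogonality, or independence of CP factors. Model (1) needs the same number of entries in the worst case (Proposition 5). The algorithm also handles unequal mode sizes and is stable under arbitrary noise of known size (Theorem 1). With more samples, its error comes within a factor $1+\eta$ of that size (Theorem 2).

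The reason for the speed is that only one step per iteration needs the full sample size. That step finds leading directions in the first mode, and it uses only those observations that share a fiber with another observation. The other steps can afford an accuracy polynomial in $1/R$. We use this accuracy to keep the iterate much closer to the *subspaces* of the unknown tensor than to the tensor itself. The residual then stays nearly incoherent as it shrinks, so no condition number appears.

Several ingredients come from earlier work. The pattern of unfolding, contracting, and updating again follows [1], and the last pass of each iteration is a sweep of higher-order orthogonal iteration [21]. Gram matrices are estimated from entries in a common fiber in [9], [11], and such pairs are sampled by design in [15]. Ill-conditioning is treated in stages in [5], [16], [17]. That one known mode makes the others cheap is shown in [18]. Trimming and clipping go back to [19], [20].

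Section II fixes the setting. Section III develops the algorithm and proves recovery. Section IV compares it with (1) and treats approximately low-rank data. Section V concludes.

## II. Preliminaries on Tensors

We use bold lowercase letters for vectors, italic capitals for matrices, and calligraphic capitals for tensors in $\mathbb R^{n_1\times\cdots\times n_N}$. The order $N\ge3$ is fixed. The constant $C$, and those hidden in $O(\cdot)$, depend only on $N$. We arrange the modes so that $n:=n_1\ge2$ is the largest size, and put $D:=n_1\cdots n_N$. A position is a tuple $\omega=(\omega_1,\ldots,\omega_N)$.

**Unfoldings and norms.** The mode-$a$ unfolding of $\mathcal A$ is $A_{(a)}$. For a matrix, $\|\cdot\|$ is the spectral norm and $s_k(\cdot)$ is the $k$-th singular value. We write $\|\mathcal A\|_{(1)}:=\|A_{(1)}\|$. The nuclear norm $\|\mathcal A\|_*$ is the least sum of Frobenius norms of rank-one tensors that add up to $\mathcal A$. The map $\mathrm{clip}_t$ moves each entry to the nearest point of $[-t,t]$.

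**Mode projectors.** If $P_a$ is an orthogonal projector on $\mathbb R^{n_a}$, then $P_a\mathcal A$ means $\mathcal A\times_aP_a$. For a family $P_1,\ldots,P_N$, we write $P$ for its product and $P_{-a}$ for the product without $P_a$. Projectors in different modes commute, and they increase neither $\|\cdot\|_F$ nor $\|\cdot\|_{(1)}$. Telescoping gives

$$\|(I-P)\mathcal A\|_F\le\sum_a\|(I-P_a)\mathcal A\|_F, \tag{2}$$

and likewise for $P_{-a}$.

**Incoherence.** Call $P_a$ *$R$-flat* if its diagonal entries are at most $R/n_a$. Its rank is then at most $R$. A tensor $\mathcal T$ is *$R$-incoherent* if $\mathcal T=\Pi\mathcal T$ for some $R$-flat projectors $\Pi_1,\ldots,\Pi_N$. The usual assumption of Tucker-rank $(r,\ldots,r)$ and coherence $\mu$ implies this for any $R\ge\mu r$.

Put $\theta:=R/n$ and $t:=\sqrt{R^N/D}$. If $\mathcal F=\Pi\mathcal F$ and $\|\mathcal F\|_{(1)}\le1$, then

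$$|\mathcal F_\omega|\le t,\qquad \|\text{row of }F_{(1)}\|^2\le\theta,\qquad \|\text{column of }F_{(1)}\|^2\le t^2/\theta. \tag{3}$$

Indeed, $F_{(1)}$ is fixed on the left and right by projectors whose diagonals are bounded by $\theta$ and $t^2/\theta$.

**Observation model.** Throughout, $\mathcal B=\mathcal T+\mathcal Z$, where $\mathcal T$ is $R$-incoherent with projectors $\Pi_a$, and $\mathcal Z$ is arbitrary. Both are fixed before sampling. The algorithm is given the integer $R\ge2$ and bounds $\beta\ge\|\mathcal T\|_F$ and $\zeta\ge\|\mathcal Z\|_F$, with $0<\zeta\le\beta$.

An observation is a uniformly random position, drawn independently with replacement, together with its entry in $\mathcal B$. Every estimate below uses new observations, so we may condition on all earlier ones. "With high probability" (w.h.p.) means with probability $1-O(n^{-10})$.

**Computation.** We count operations on real numbers. Random draws have unit cost, and an SVD of an $a\times b$ matrix costs $O(ab\min\{a,b\})$. Low-rank tensors and matrices are stored in factored form.

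We use one standard routine. Let $G$ be a square matrix of size at most $n$ with $z$ nonzero entries, and let $k\ge2$. Applying $O(\log n)$ power iterations to $2k$ Gaussian vectors takes $O((z+nk)k\log n)$ operations. It gives a matrix $V=\mathbf{Leading}(G,k)$ with at most $2k$ orthonormal columns such that, w.h.p.,

$$\|(I-VV^\top)G\|\le2s_{k+1}(G). \tag{4}$$

This follows from [22, Theorems 9.2 and 10.5] and Markov's inequality. If $2k$ exceeds the size of $G$, take $V=I$.

## III. A Linear-Time Updating Algorithm

Each iteration halves the error bound, using three simple subroutines that we describe first.

### A. Estimating Gram Matrices and Contractions

Let $J$ be a set of modes and let $a\in J$. A *block* is a maximal set of positions that agree in every mode outside $J$. It has $n_J:=\prod_{b\in J}n_b$ elements. A *pair* is an ordered pair of positions, possibly equal, in one block. For a symmetric function $g$ on pairs, we wish to estimate the matrix

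$$G_{ij}:=\sum_{\text{pairs with }\omega_a=i,\ \omega'_a=j}g(\omega,\omega').$$

For example, $J=\{a\}$ and $g=\mathcal A_\omega\mathcal A_{\omega'}$ give $G=A_{(a)}A_{(a)}^\top$. The parameter $W$ below is the rate at which pairs are sampled.

**Subroutine 1** $\hat G=\mathbf{Gram}(J,a,g,W)$

1) Set $q=\min\{\sqrt W,1/n_J\}$, $w=q^2e^{-2qn_J}$, and $\ell=\lceil W/w\rceil$.
2) Repeat $\ell$ times. Take two lists of observations whose lengths are independent Poisson variables with mean $qD$. Whenever a block contains exactly one member of each list, record that pair.
3) Let $\hat G_{ij}$ be $(\ell w)^{-1}$ times the sum of $g$ over the recorded pairs with $\omega_a=i$ and $\omega'_a=j$.

*Proposition 1:* In expectation, Subroutine 1 uses $O(D\sqrt W+DWn_J)$ observations, finds its pairs in time of that order, and records $O(DWn_J)$ pairs. Let $v:=\max_i\sum_{\text{pairs with }\omega_a=i}g^2$. Then, w.h.p.,

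$$\|\hat G-G\|\le C\left(\sqrt{\frac{v\log n}{W}}+\frac{\max|g|\,\log n}{W}\right). \tag{5}$$

In particular, let $M:=Dn_J/n_a$, and suppose that $|g|\le\Gamma/M$ and $0<\xi\le\Gamma$. Then, w.h.p., the error is at most $\xi$ for

$$W=C(\Gamma/\xi)^2M^{-1}\log n. \tag{6}$$

*Proof:* We have $e^{-2}q^2\le w\le q^2\le W$. Hence $\ell\le9W/q^2$ and $W\le\ell w\le2W$. The expected number of observations is $2\ell qD\le18D(\sqrt W+Wn_J)$, and hashing groups them into blocks in linear expected time.

In each list, the positions occur with independent Poisson multiplicities of mean $q$. So different blocks are independent, and each of the $Dn_J$ pairs is recorded with probability $w$ in each repetition. This gives the number of recorded pairs and shows that $\mathbb E\hat G=G$.

Now $\hat G$ is a sum of independent matrices $Z$, one for each block and repetition. Each has at most one nonzero entry, of size at most $\max|g|/W$. Both $\sum\mathbb EZZ^\top$ and $\sum\mathbb EZ^\top Z$ are diagonal, with norm at most $v/W$. The matrix Bernstein inequality [23, Theorem 1.6], applied to the centered summands, gives (5). Finally, exactly $M$ pairs have $\omega_a=i$. Thus $|g|\le\Gamma/M$ implies $v\le\Gamma^2/M$, which gives (6). ■

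Contractions with flat projectors need only single observations. Suppose that $P_b$ is $R'$-flat for every $b\ne a$. Let $\mathcal I_\omega$ be the coordinate tensor at $\omega$.

**Subroutine 2** $\mathcal Y=\mathbf{Contract}(\mathcal X,P_{-a},\xi)$

1) From $s=\lceil36n(R')^{N-1}/\xi^2\rceil$ observations $\omega$, form
$$P_{-a}\mathcal X+\frac Ds\sum_\omega(\mathcal B-\mathcal X)_\omega\,P_{-a}\mathcal I_\omega .$$
2) Form an odd number, about $C\log n$, of such estimates independently. Return the one whose median Frobenius distance to all of them is smallest.

*Proposition 2:* W.h.p., $\|\mathcal Y-P_{-a}\mathcal B\|_F\le\xi\|\mathcal B-\mathcal X\|_F$.

*Proof:* Each estimate is unbiased. Since $\|P_{-a}\mathcal I_\omega\|_F^2\le n_a(R')^{N-1}/D$, its mean squared error is at most $n(R')^{N-1}\|\mathcal B-\mathcal X\|_F^2/s$. Its error is therefore at most $x:=\xi\|\mathcal B-\mathcal X\|_F/3$ with probability at least $3/4$.

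We finish with the usual median argument [24]. W.h.p., more than half of the estimates have error at most $x$, and each of those has median distance at most $2x$. The returned estimate is then within $2x$ of one of them. ■

### B. Keeping the Factors Incoherent

Subroutine 2 needs flat projectors. We obtain them by clipping singular vectors. Let $Y$ be a matrix with $n_a$ rows.

**Subroutine 3** $P_a=\mathbf{ClippedSVD}(Y,\tau)$

1) Among the $R$ leading left singular vectors of $Y$, let $U$ collect those whose singular values exceed $\tau$.
2) Return the projector onto the column space of $\tilde U:=\mathrm{clip}_{2\sqrt{R/n_a}}(U)$.

*Proposition 3:* Suppose that $Y_0=\Pi_aY_0$ and $\|Y-Y_0\|_F\le\xi\le\tau/2$. Then $P_a$ has rank at most $R$, is $16R^2$-flat, and satisfies

$$\|(I-P_a)Y_0\|_F\le2\sqrt R\,\tau, \tag{7}$$

$$\|(I-\Pi_a)P_a\|\le2\xi/\tau,\qquad\|(I-\Pi_a)P_aY_0\|_F\le5\sqrt R\,\xi. \tag{8}$$

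*Proof:* Since $Y_0$ has rank at most $R$, we have $s_{R+1}(Y)\le\xi$. So $U$ accounts for every singular value above $\tau$. Write $YV=U\Sigma$, where $V$ contains the corresponding right singular vectors. Then

$$\|Y_0(I-VV^\top)\|_F\le\sqrt R(\tau+\xi)\le\tfrac32\sqrt R\,\tau. \tag{9}$$

The $j$-th column of $Y_0V$ lies in the range of $\Pi_a$ and has norm at most $2\Sigma_{jj}$. Its entries are therefore at most $2\Sigma_{jj}\sqrt{R/n_a}$ in absolute value. It follows that each entry of $\tilde U\Sigma$ lies between the corresponding entries of $YV$ and $Y_0V$. Hence

$$\|\tilde U\Sigma-Y_0V\|_F\le\xi,\qquad\|\tilde U-U\|\le\xi/\tau\le\tfrac12. \tag{10}$$

Thus $P_a=\tilde U\tilde U^+$, and the pseudoinverse satisfies $\|\tilde U^+\|\le2$. The rows of $\tilde U$ have squared norm at most $4R^2/n_a$, which proves flatness.

Since $P_a\tilde U=\tilde U$, (9) and (10) give (7). Also by (10), $\|(I-\Pi_a)\tilde U\Sigma\|_F\le\xi$. This gives the first bound in (8), as well as

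$$\|(I-\Pi_a)P_aY_0V\|_F\le\|(I-\Pi_a)\tilde U\Sigma\|_F+\|Y_0V-\tilde U\Sigma\|_F\le2\xi.$$

By (9) and the first bound in (8), the remaining part $Y_0(I-VV^\top)$ contributes at most $3\sqrt R\,\xi$. This proves the second bound. ■

None of these bounds involves the size of $Y_0$. This is why large and small components of $\mathcal T$ can be handled together.

### C. Halving the Error

Fix the parameters

$$\delta:=\frac{2^{-N}}{2N+3},\qquad h:=\frac{\delta^2}{192R^2},\qquad\nu:=\frac{\delta h}{12NR}.$$

Call $\mathcal X$ *$\sigma$-accurate* if

$$\|\mathcal T-\Pi\mathcal X\|_{(1)}\le\sigma\quad\text{and}\quad\|\mathcal X-\Pi\mathcal X\|_F\le h\sigma. \tag{11}$$

The next subroutine is written for $\sigma=1$. In general, divide $\mathcal B$ and $\mathcal X$ by $\sigma$, and multiply the output by $\sigma$. The tensor $\mathcal A$ is evaluated only at the sampled positions where it is needed.

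**Subroutine 4** $\mathcal X^+=\mathbf{Halve}(\mathcal X,\sigma)$

1) From $CnR^{N-1}\log n$ observations, estimate the squared row norms of the mode-1 unfolding of $\mathrm{clip}_t(\mathcal B-\mathcal X)$ by rescaled sample sums. Set to zero the rows whose estimates exceed $8\theta$, and call the resulting tensor $\mathcal A$.
2) Compute $\hat G_1=\mathbf{Gram}(\{1\},1,\mathcal A_\omega\mathcal A_{\omega'},Ct^2\log n)$ and $V=\mathbf{Leading}(\hat G_1,R)$. Obtain $\tilde V$ by setting to zero the rows of $V$ with squared norm above $2R\theta/\delta^2$.
3) For $b=2,\ldots,N$, compute
$$\hat G_b=\mathbf{Gram}\Big(\{1,b\},\,b,\ \mathcal A_\omega\mathcal A_{\omega'}(\tilde V\tilde V^\top)_{\omega_1\omega_1'},\ \frac{CR^{2N+8}\log n}{Dn}\Big)$$
and $V_b=\mathbf{Leading}(\hat G_b,R)$. Set
$$P_b=\mathbf{ClippedSVD}\big([\,X_{(b)},\ V_bV_b^\top\hat G_b\,],\ \delta^2/(2R)\big).$$
4) For $a=1,\ldots,N$ in turn, compute $\mathcal Y_a=\mathbf{Contract}(\mathcal X,P_{-a},\nu/(4\sqrt R))$ with the current projectors. Then set $P_a=\mathbf{ClippedSVD}((Y_a)_{(a)},\delta/(2\sqrt R))$.
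5) Return $\mathcal X^+=P_N\mathcal Y_N$.

*Proposition 4:* Suppose that $\mathcal X$ is $\sigma$-accurate and $\|\mathcal Z\|_F\le\nu\sigma/2$. Then, w.h.p., $\mathcal X^+$ is $\sigma/2$-accurate. Moreover, $\mathcal X^+=P\mathcal X^+$, and each $P_a$ is $16R^2$-flat with rank at most $R$.

*Proof:* Take $\sigma=1$ and put $\mathcal F:=\mathcal T-\Pi\mathcal X$. Then $\mathcal F$ satisfies (3), and

$$\|\mathcal F\|_F\le\sqrt R,\qquad\|\mathcal B-\mathcal X-\mathcal F\|_F\le2h.$$

We follow the steps of the subroutine. Each probabilistic statement holds w.h.p., and there are $O(N)$ of them.

*Step 1.* By (3), clipping moves no entry farther from $\mathcal F$. Each estimated squared row norm is a sum of independent terms in $[0,\theta/(C\log n)]$. By Chernoff's bound, all rows with squared norm at most $4\theta$ are kept, and all rows with squared norm at least $16\theta$ are removed.

A removed row has norm above $2\sqrt\theta$, while the corresponding row of $F_{(1)}$ has norm at most $\sqrt\theta$. Removing it therefore decreases the distance to $\mathcal F$. We conclude that

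$$\|\mathcal A-\mathcal F\|_F\le2h,\qquad|\mathcal A_\omega|\le t,\qquad\|\text{row of }A_{(1)}\|^2\le16\theta. \tag{12}$$

*Step 2.* Let $\mathbf a_c$ and $\mathbf f_c$ be the columns of $A_{(1)}$ and $F_{(1)}$. By (3) and (12), for every row $i$,

$$\sum_c(\mathbf a_c)_i^2\|\mathbf a_c\|^2\le2\sum_c(\mathbf a_c)_i^2\big(\|\mathbf f_c\|^2+\|\mathbf a_c-\mathbf f_c\|^2\big)\le32t^2+8h^2t^2.$$

Thus (5) applies with $v\le40t^2$ and $\max|g|\le t^2$. For a large enough constant in the rate, the sampling error is at most $\delta^2/2$. The Gram matrices of $A_{(1)}$ and $F_{(1)}$ differ by at most $2h(2+2h)\le\delta^2/2$. Hence

$$\|\hat G_1-F_{(1)}F_{(1)}^\top\|\le\delta^2 .$$

In particular, $s_{R+1}(\hat G_1)\le\delta^2$. So (4) gives $\|(I-VV^\top)F_{(1)}\|^2\le3\delta^2$.

Since $\|V\|_F^2\le2R$, at most $\delta^2/\theta$ rows of $V$ are set to zero. By (3), those rows of $F_{(1)}$ have total squared norm at most $\delta^2$. With $\mathcal F':=\mathcal F\times_1\tilde V^\top$, we obtain

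$$\|F_{(1)}-VF'_{(1)}\|\le3\delta. \tag{13}$$

*Step 3.* The matrix estimated here is the mode-$b$ Gram matrix of $\mathcal A\times_1\tilde V^\top$. In Proposition 1, we have $M=Dn$ and may take $\Gamma=2R^{N+2}/\delta^2$. By (6), the sampling error is at most $h$.

Put $G_b:=F'_{(b)}F'^\top_{(b)}$, so that $G_b=\Pi_bG_b$. Since $\|\tilde V\|\le1$,

$$\|\hat G_b-G_b\|\le h+2h(2\sqrt R+2h)\le9\sqrt R\,h.$$

By (4), $V_bV_b^\top\hat G_b-G_b$ has spectral norm at most $27\sqrt R\,h$. Its rank is at most $3R$, so its Frobenius norm is at most $47Rh$. Proposition 3 therefore applies with $Y_0=[(\Pi\mathcal X)_{(b)},G_b]$ and $\xi=48Rh=\delta^2/(4R)$. By (7), $\|(I-P_b)Y_0\|_F\le\delta^2/\sqrt R$. This gives

$$\|(I-P_b)\Pi\mathcal X\|_F\le\delta,$$

$$\|(I-P_b)\mathcal F'\|_F^2=\operatorname{tr}\big((I-P_b)G_b\big)\le\sqrt R\,\|(I-P_b)G_b\|_F\le\delta^2 .$$

Since $\mathcal T=\Pi\mathcal X+\mathcal F$, combining these with (2) and (13) yields

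$$\|\mathcal T-P_{-1}\mathcal T\|_{(1)}\le(2N+1)\delta. \tag{14}$$

*Step 4.* We have $\|\mathcal B-\mathcal X\|_F\le2\sqrt R$ and $\|\mathcal Z\|_F\le\nu/2$. Let $\mathcal T_a$ denote $P_{-a}\mathcal T$ at the moment when mode $a$ is updated. Proposition 2 gives $\|\mathcal Y_a-\mathcal T_a\|_F\le\nu$. So Proposition 3 applies with $\xi=\nu$. The new projector is again $16R^2$-flat, and $\|(I-P_a)\mathcal T_a\|_F\le\delta$.

Set

$$d_a:=\|\mathcal T-\mathcal T_a\|_{(1)},\qquad e_a:=\|\mathcal T-P_a\mathcal T_a\|_{(1)}\le d_a+\delta .$$

For $a\ge2$, let $P^{\rm old}$ be the product of all projectors just before mode $a$ is updated. Then $\mathcal T-\mathcal T_a=(I-P_{-a})(\mathcal T-P^{\rm old}\mathcal T)$, so $d_a\le2e_{a-1}$. Starting from (14), induction gives

$$d_a+2\delta\le2^{a-1}(2N+3)\delta\le\tfrac12. \tag{15}$$

*Step 5.* Let $P$ now denote the final product. Then $\|\mathcal X^+-P\mathcal T\|_F\le\nu\le\delta$, and (15) gives

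$$\|\mathcal T-\Pi\mathcal X^+\|_{(1)}\le\|\mathcal T-\mathcal X^+\|_{(1)}\le e_N+\delta\le\tfrac12 .$$

It remains to check the second condition in (11). The mode-1 rank of $\mathcal T-\mathcal T_a$ is at most $2R$, so (15) implies $\|\mathcal T-\mathcal T_a\|_F\le\sqrt R$. By (8),

$$\|(I-\Pi_a)P_a\mathcal T\|_F\le5\sqrt R\,\nu+\frac{4\sqrt R\,\nu}{\delta}\sqrt R\le\frac{5R\nu}{\delta}.$$

Finally, (2) gives $\|(I-\Pi)\mathcal X^+\|_F\le\nu+5NR\nu/\delta\le h/2$. ■

Repeating this subroutine gives the algorithm.

**Algorithm 1** Completion by Repeated Halving

**Input:** $R$, $\beta$, $\zeta$. Set $\mathcal X=0$ and $\sigma=\beta$.

**While** $\nu\sigma\ge2\zeta$ **do**

1) $\mathcal X\leftarrow\mathbf{Halve}(\mathcal X,\sigma)$.
2) $\sigma\leftarrow\sigma/2$.

**End While**

*Theorem 1:* In the observation model of Section II, let $K:=\lceil\log_2(2\beta/\zeta)\rceil$ and

$$m:=CK\left(\sqrt{R^ND\log n}+R^{2N+8}\big(\sqrt{D/n}+n\big)\log n\right). \tag{16}$$

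With probability $1-O(Kn^{-10})$, Algorithm 1 uses at most $m$ observations and returns a tensor $\mathcal X$, of Tucker-rank at most $R$ in each mode, such that

$$\|\mathcal X-\mathcal T\|_F\le4\sqrt R\,\zeta/\nu=O(R^{7/2}\zeta).$$

Its expected number of operations is $O(m+KnR^{3N+8}\log^2n)$.

*Proof:* The zero tensor is $\beta$-accurate, and there are at most $K$ iterations. By Proposition 4 and a union bound, the output is $\sigma$-accurate for some $\sigma<2\zeta/\nu$. Hence $\|\mathcal X-\mathcal T\|_F\le(\sqrt R+h)\sigma\le4\sqrt R\,\zeta/\nu$.

By Proposition 1 and the definition of Subroutine 2, the expected costs of one iteration are as follows, up to constants.

| Step | Observations | Entries whose values are read |
|---|---|---|
| 1 | $nR^{N-1}\log n$ | $nR^{N-1}\log n$ |
| 2 | $\sqrt{R^ND\log n}+nR^N\log n$ | $nR^N\log n$ |
| 3 | $R^{N+4}\sqrt{(D/n)\log n}+nR^{2N+8}\log n$ | $nR^{2N+8}\log n$ |
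| 4 | $nR^{2N+5}\log n$ | $nR^{2N+5}\log n$ |

The random part of the total number of observations is a Poisson variable, so the total is at most $m$ w.h.p.

Finding the pairs takes expected time $O(m)$. Each entry that is read costs $O(R^N)$ operations, which covers evaluating $\mathcal X$ there and updating the estimates. Each call to $\mathbf{Leading}$ costs $O(nR^{2N+9}\log^2n)$ in expectation. In factored form, the SVDs and median selections involve matrices of size at most $n\times O(R^{N-1})$, and they cost less. Summing over the iterations proves the claim. ■

*Corollary 1:* Let $\mathcal B$ be an $R$-incoherent tensor of size $n\times\cdots\times n$, with $R\le2n^{1/(6N+17)}$ and $\|\mathcal B\|_F\le\beta$. Let $0<\epsilon<1$. With probability $1-O(n^{-10}\log(R/\epsilon))$, Algorithm 1 finds $\mathcal X$ with $\|\mathcal X-\mathcal B\|_F\le\epsilon\beta$. The number of observations and the expected number of operations are both

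$$O\big((Rn)^{N/2}\sqrt{\log n}\,\log(R/\epsilon)\big).$$

*Proof:* Apply Theorem 1 with $\mathcal Z=0$ and $\zeta=\epsilon\beta\nu/(4\sqrt R)$. The bound on $R$ gives $R^{3N+8}\log^2n=O(\sqrt n)$. Since $N\ge3$, the first term of (16) dominates all the other costs. ■

*Remark 1:* The positions whose values are read do not depend on $\mathcal B$. If the positions may be chosen, the pairs can be generated directly. For every fixed order, Theorem 1 then gives a nonadaptive scheme with $O(KnR^{2N+8}\log n)$ entries and $O(KnR^{3N+8}\log^2n)$ operations in expectation. Under uniform sampling, the remaining observations serve only to make enough pairs occur.

## IV. Comparison and Extension

### A. Comparison With the Nuclear Norm Model

The following elementary example shows that solving (1) exactly would save at most the logarithmic factors in Corollary 1.

*Proposition 5:* Let all mode sizes equal $n$, and let $R$ divide $n$. There is an $R$-incoherent tensor $\mathcal B$ that, given $m$ observations, is a minimizer of (1) with probability at most $m/(Rn)^{N/2}$.

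*Proof:* Split the $n$ indices into $R$ equal parts, with normalized indicator vectors $\mathbf u_1,\ldots,\mathbf u_R$. The tensor $\mathcal B=\sum_j\mathbf u_j^{\otimes N}$ is $R$-incoherent. Its nuclear norm is at least that of $B_{(1)}$, which is $R$.

The tensor that agrees with $\mathcal B$ on $\Omega$ and vanishes elsewhere is feasible for (1). Its nuclear norm is at most the sum of its entries. That sum has expectation at most $mR(n/R)^{N/2}/n^N=mR/(Rn)^{N/2}$. If $\mathcal B$ is a minimizer, the sum must be at least $R$. Markov's inequality completes the proof. ■

This comparison is for the worst case under incoherence alone. Stronger assumptions on the factors can give a better dependence on the rank [2], [7].

### B. Approximately Low-Rank Data

Data such as the images in [1] are not exactly of low rank. One more pass removes the factor $R^{7/2}$ in Theorem 1.

*Theorem 2:* In the observation model of Section II, let $0<\eta<1$, and let $K$ be as in Theorem 1. There is an algorithm that, with probability $1-O(Kn^{-10})$, returns a sum $\mathcal Y$ of $\mathrm{poly}(R/\eta)$ rank-one tensors satisfying

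$$\|\mathcal B-\mathcal Y\|_F\le\|\mathcal B-\mathcal T\|_F+\eta\zeta\le(1+\eta)\zeta .$$

The number of observations and the expected number of operations are at most $\mathrm{poly}(R/\eta)\,K(\sqrt D+n)\log^2n$. The polynomials depend only on $N$.

*Proof:* Run Algorithm 1, and let $P_a$ be its final projectors, taken to be zero if it performs no iteration. Rescale so that $4\sqrt R\,\zeta/\nu=1$. Then $\|\mathcal T-\mathcal X\|_F\le1$ and $\|\mathcal B-\mathcal X\|_F\le2$. For a number $0<\gamma<1$ to be chosen later, set

$$R_1=\frac{50R^2}{\gamma^2},\quad\alpha=\frac{\gamma}{\sqrt{R_1}},\quad k=\lceil\alpha^{-2}\rceil,\quad R_2=\frac{2kR_1}{\alpha^2\gamma^2},\quad t'=\frac1\gamma\sqrt{\frac{R_2^N}{D}} .$$

*First update.* Put $Q_a:=I-P_a$, and consider the orthogonal projector

$$\Theta:=P+\sum_aQ_aP_{-a}=\sum_aP_{-a}-(N-1)P .$$

By Proposition 2, we can compute $\mathcal Y_a$ within $\gamma/(2N)$ of $P_{-a}\mathcal B$ for each $a$. Then $\mathcal X':=\sum_a\mathcal Y_a-(N-1)P_1\mathcal Y_1$ is within $\gamma$ of $\Theta\mathcal B$. Since $\Theta\mathcal X=\mathcal X$, the new residual $\mathcal E:=\mathcal B-\mathcal X'$ satisfies $\|\mathcal E\|_F\le3$.

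*The remaining signal is nearly incoherent.* Let $\mathcal G:=(I-\Theta)\mathcal T=(I-\Theta)(\mathcal T-\mathcal X)$. Let $S_a$ be the sum of $P_a$ and the spectral projector of $Q_a\Pi_aQ_a$ for the eigenvalues above $\gamma^2$. The diagonal of $Q_a\Pi_aQ_a$ is bounded by $(2R+32R^2)/n_a$. Hence $S_a$ is $R_1$-flat, and by construction $\|(I-S_a)Q_a\Pi_a\|\le\gamma$.

Since $Q_a\Theta=Q_aP_{-a}$, we have

$$(I-S_a)\mathcal G=(I-S_a)Q_a\Pi_a(I-P_{-a})\mathcal T .$$

Here $(I-P_{-a})\mathcal T=(I-P_{-a})(\mathcal T-\mathcal X)$ has Frobenius norm at most one. So $\|(I-S_a)\mathcal G\|_F\le\gamma$. By (2), the $R_1$-incoherent tensor $\mathcal F:=S\mathcal G$ satisfies

$$\|\mathcal F\|_F\le1,\qquad\|\mathcal E-\mathcal F\|_F\le\|\mathcal Z\|_F+(N+1)\gamma. \tag{17}$$

*New projectors.* Put $\mathcal A:=\mathrm{clip}_{t'}(\mathcal E)$. For each $a$, estimate $A_{(a)}A_{(a)}^\top$ to within $\alpha^2$, using (6) with $J=\{a\}$ and $\Gamma=Dt'^2$. Call the estimate $\hat G_a$, and let $V_a=\mathbf{Leading}(\hat G_a,k)$. Since $\|\mathcal A\|_F\le3$, we have $s_{k+1}(\hat G_a)\le10\alpha^2$. Thus (4) gives $\|(I-V_aV_a^\top)A_{(a)}\|\le5\alpha$.

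Let $\Delta_a$ be the coordinate projector onto the rows of $V_a$ with squared norm at most $\alpha^2R_2/n_a$. It discards at most $\gamma^2n_a/R_1$ rows. Every row of $F_{(a)}$ has squared norm at most $R_1/n_a$, so $\mathcal F^\circ:=\Delta\mathcal F$ is within $N\gamma$ of $\mathcal F$.

Let $L_a$ be the spectral projector of $\Delta_aV_aV_a^\top\Delta_a$ for the eigenvalues above $\alpha^2$. It is $R_2$-flat and commutes with $\Delta_a$. Moreover,

$$\|(I-L_a)\Delta_aA_{(a)}\|\le5\alpha+\|(I-L_a)\Delta_aV_a\|\,\|A_{(a)}\|\le8\alpha. \tag{18}$$

*Second update.* Put

$$\mathcal W:=(I-L)\mathcal F^\circ=\sum_a(I-L_a)L_1\cdots L_{a-1}\mathcal F^\circ .$$

The tensor $L_1\cdots L_{a-1}\mathcal F^\circ$ is fixed by $\Delta_a$. Its mode-$a$ unfolding has rank at most $R_1$ and Frobenius norm at most one, and hence nuclear norm at most $\sqrt{R_1}$. So (18) gives $|\langle\mathcal A,\mathcal W\rangle|\le8N\gamma$.

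By flatness, every entry of $\mathcal W$ is at most $2\sqrt{R_2^N/D}=2\gamma t'$ in absolute value. The absolute entries of $\mathcal E-\mathcal A$ sum to at most $\|\mathcal E\|_F^2/t'\le9/t'$. Therefore $|\langle\mathcal E,\mathcal W\rangle|\le(8N+18)\gamma$. Together with (17), this yields

$$\begin{aligned}\|(I-L)\mathcal E\|_F^2&=\|(I-L)(\mathcal E-\mathcal F^\circ)\|_F^2+2\langle\mathcal E,\mathcal W\rangle-\|\mathcal W\|_F^2\\&\le\big(\|\mathcal Z\|_F+(2N+1)\gamma\big)^2+(16N+36)\gamma .\end{aligned}$$

Return $\mathcal Y:=(I-L)\mathcal X'+L_1\mathbf{Contract}(\mathcal X',L_{-1},\gamma/3)$. By Proposition 2, it is within $\gamma$ of $\mathcal X'+L\mathcal E$. Hence

$$\|\mathcal B-\mathcal Y\|_F\le\|\mathcal Z\|_F+C\sqrt\gamma .$$

Choose $\gamma=(\eta\zeta/C)^2$. In our scaling, $1/\zeta=O(R^{7/2})$, so $1/\gamma$, $k$, $R_2$, and $Dt'^2$ are all polynomial in $R/\eta$. The stated costs follow from Theorem 1 and Propositions 1 and 2. Finally, $\mathcal X'$ is a sum of $O(R^{N-1})$ rank-one tensors, and the second update adds at most $(2k)^{N-1}$ more. ■

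## V. Conclusion

For incoherent tensors of fixed order and small rank, updates built from unfoldings and contractions match the worst-case sample size of the tensor nuclear norm model up to logarithms. They do so in linear time and for every condition number. Given a bound on the distance to such a tensor, a further pass fits arbitrary data to within $1+\eta$ times that bound.

We have not optimized the powers of $R$ in the lower-order terms, which limit the range of Corollary 1, and we report no experiments. Proposition 5 concerns model (1) only; conditional evidence against faster sampling rates for efficient algorithms is given in [6]. We leave open whether linear time is possible for all ranks, and whether Theorem 2 holds at the cost of Corollary 1.
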